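# A NECESSARY AND SUFFICIENT CONDITION FOR ESTIMABILITY AT A GIVEN RATE IN $L_1$ DISTANCE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Consider a measurable space $(\mathfrak X,\mathfrak A)$, the set $\mathcal P$ of its probability measures, and a nonempty model $\mathfrak D\subset\mathcal P$. The observations are independent with a common law $P\in\mathfrak D$, and $P^nf$ denotes the expectation of a function $f$ of $n$ of them. The quantity to be estimated is $\varphi(P)$, where $\varphi$ maps $\mathfrak D$ into a space $\Theta$.

We assume throughout that $\Theta$ is a totally bounded subset of a space $L=L_1(\lambda)$, with $\lambda$ σ-finite, and we write $\rho$ for the distance of $L$. This includes the setting of Le Cam and Schwartz [1], where $\Theta$ lies in the cube $K=[0,1]^{\mathbb N}$ and $\rho(\theta,\theta')=\sum 2^{-i}|\theta_i-\theta_i'|$. It also includes the totally bounded subsets of $L_q$ for $1\le q\le2$, which embed isometrically in $L_1$ [2]. Examples are bounded Euclidean parameters and totally bounded families of densities under the variation or Hellinger distance.

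An *estimate* is a measurable map $T_n$ from $\mathfrak X^n$ to $\Theta$. A *rate* is a positive nonincreasing sequence $r_n\to0$ such that $r_n/r_{2n}$ is bounded. Fix any family $\mathfrak F$ of subsets of $\mathfrak D$. The function $\varphi$ is *$\mathfrak F$-consistently estimable* if some sequence of estimates satisfies

$$\lim_n\ \sup_{P\in F}P^n[\rho(T_n,\varphi(P))>\epsilon]=0\qquad(F\in\mathfrak F,\ \epsilon>0).$$

It is *$\mathfrak F$-estimable at the rate $r_n$* if some sequence satisfies

$$\lim_{A\to\infty}\ \sup_n\ \sup_{P\in F}P^n[\rho(T_n,\varphi(P))>Ar_n]=0\qquad(F\in\mathfrak F).$$

Let $\mathfrak U_n$ be the uniform structure generated by the maps $P\mapsto P^nf$, with $f$ bounded and measurable, and let $\mathfrak U$ be generated by all the $\mathfrak U_n$. Le Cam and Schwartz proved, for $\Theta\subset K$, that the $\mathfrak F$-consistently estimable functions are the limits, uniform on each $F$, of sequences of $\mathfrak U$-uniformly continuous functions. Their theorem does not say what accuracy can be reached with a given number of observations.

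We answer that question by means of a modulus of continuity, defined by asking one test to separate a randomly chosen pair of laws. Section 2 shows that this modulus determines the minimax accuracy, up to absolute factors in the accuracy and the sample size. It characterizes $\mathfrak F$-estimability at every rate as well as $\mathfrak F$-consistency, and the theorem of [1] follows. No convexity, domination or smoothness is assumed.

Section 3 shows that a function estimable uniformly on a model at a rate $r_n$, with $nr_n^2$ nondecreasing, extends to an $L$-valued function estimable at the same rate uniformly on all of $\mathcal P$. It also confirms a conjecture made in [1] about $\mathfrak U_1$. Earlier work is discussed in Section 4.

**2. A characterization of the functions estimable at a given rate.** A *test* on $n$ observations is a measurable map $g:\mathfrak X^n\to[0,1]$. For $\Delta\subset\mathfrak D$ put

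$$\Gamma_\epsilon=\{(P,Q)\in\Delta\times\Delta:\ \rho(\varphi(P),\varphi(Q))\ge\epsilon\}.$$

Let $\omega_n(\varphi,\Delta)$ be the supremum of the $\epsilon\ge0$ for which there is a finitely additive probability $\pi$ on the subsets of $\Gamma_\epsilon$ such that

$$\int|P^ng-Q^ng|\,d\pi(P,Q)\le\tfrac15\quad\text{for every test } g \text{ on } n \text{ observations}.\tag{1}$$

The test may depend on $\pi$, but not on the pair drawn from it. Define $\omega_n^0(\varphi,\Delta)$ in the same way with $\pi$ finitely supported. Both moduli are nonincreasing in $n$, and we set them equal to zero when $\Delta$ is empty.

The minimax accuracy $e_n(\varphi,\Delta)$ is the infimum of the $\epsilon>0$ for which some estimate satisfies

$$P^n[\rho(T_n,\varphi(P))>\epsilon]\le\tfrac1{10}\qquad(P\in\Delta).\tag{2}$$

Finally, an *exhaustion* is an increasing sequence $\{\Delta_k\}$ of subsets of $\mathfrak D$ such that each $F\in\mathfrak F$ is contained in one of them.

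THEOREM 1. *Let $\Theta$ be a totally bounded subset of $L$.*

(a) *For every $\Delta\subset\mathfrak D$ and every $n$,*

$$e_{2000n}(\varphi,\Delta)\le\omega_n(\varphi,\Delta)\le41\,e_n(\varphi,\Delta).$$

(b) *The function $\varphi$ is $\mathfrak F$-consistently estimable if and only if for every $\epsilon>0$ there is an exhaustion with $\lim_n\omega_n(\varphi,\Delta_k)\le\epsilon$ for each $k$.*

(c) *It is $\mathfrak F$-estimable at a rate $r_n$ if and only if there is an exhaustion with $\omega_n(\varphi,\Delta_k)=O(r_n)$ for each $k$. The estimates can then be chosen so that $\sup_{P\in F}E_P\,\rho(T_n,\varphi(P))=O(r_n)$ for every $F\in\mathfrak F$.*

(d) *If $\Delta$ is dominated by a σ-finite measure, then $\omega_{2000n}(\varphi,\Delta)\le82\,\omega_n^0(\varphi,\Delta)$. Hence $\omega^0$ may replace $\omega$ in* (b) *and* (c) *when $\mathfrak D$ is dominated.*

PROOF. *Step 1: from an estimate to tests.* Suppose that $T$ satisfies (2). For later use we allow $T$ to be randomized. Choose a finite $\epsilon/2$-net $\Theta_0$ of $\Theta$, and let $\theta^*$ be the first point of $\Theta_0$ nearest to $\theta$.

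For each nonempty proper subset $A$ of $\Theta_0$, let $w_A$ be the measure, for $d\lambda(s)\,dz$, of the set of $(s,z)$ such that $\{\theta\in\Theta_0:\theta(s)>z\}=A$. Then

$$\rho(\theta,\theta')=\sum_Aw_A|1_A(\theta)-1_A(\theta')|\qquad(\theta,\theta'\in\Theta_0),$$

and in particular the $w_A$ are finite. Take independent Poisson variables $N_A$ with means $w_A/(40\epsilon)$, and let $\xi(\theta)\in\{0,1\}$ be the parity of $\sum_AN_A1_A(\theta)$. We have

$$\Pr[\xi(\theta)\ne\xi(\theta')]=\tfrac12\left(1-e^{-\rho(\theta,\theta')/(20\epsilon)}\right)\le\min\left\{\frac12,\frac{\rho(\theta,\theta')}{40\epsilon}\right\}.\tag{3}$$

Each of the finitely many possible functions $\xi$ gives a test $g_\xi$, namely the probability that $\xi(T^*)=1$ given the observations. For $P\in\Delta$ the distance from $T^*$ to $\varphi(P)^*$ is at most $2\epsilon$ with probability at least $9/10$. By (3),

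$$E_\xi\,|P^ng_\xi-\xi(\varphi(P)^*)|\le\tfrac1{20}+\tfrac1{20}=\tfrac1{10}.$$

If $(P,Q)\in\Gamma_{41\epsilon}$, then $\varphi(P)^*$ and $\varphi(Q)^*$ are at least $40\epsilon$ apart, so that

$$E_\xi\,|P^ng_\xi-Q^ng_\xi|\ge\tfrac12(1-e^{-2})-\tfrac15>0.23.$$

The expectation is a finite sum and therefore commutes with any finitely additive integral. Thus, for every $\pi$ on $\Gamma_{41\epsilon}$, some $g_\xi$ violates (1). This proves $\omega_n(\varphi,\Delta)\le41\epsilon$.

*Step 2: from tests to an estimate.* Let $\epsilon>\omega_n(\varphi,\Delta)$. Consider the functions

$$H(P,Q)=\sum_j\alpha_j|P^ng_j-Q^ng_j|,$$

where the sum is finite, the $g_j$ are tests, and the $\alpha_j$ are nonnegative with sum one. We claim that one of them satisfies

$$H>\tfrac15\quad\text{on }\Gamma_\epsilon.\tag{4}$$

Otherwise $\Gamma_\epsilon$ is nonempty, and the convex set of all $H$ is disjoint from the open convex subset $\{h:\inf h>1/5\}$ of $\ell_\infty(\Gamma_\epsilon)$. The Hahn–Banach theorem gives a nonzero continuous linear functional $\pi$ with $\pi(H)\le\pi(h)$ for all such $H$ and $h$. Being bounded below on the second set, $\pi$ is positive. After normalization it is a finitely additive probability satisfying (1), contrary to the choice of $\epsilon$.

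Fix $H$ satisfying (4). Divide $mn$ observations into $m$ blocks, let $\bar g_j$ be the average of $g_j$ over the blocks, and put $Z(Q)=\sum_j\alpha_j|\bar g_j-Q^ng_j|$. Under $P$, Hoeffding's inequality [3] gives $\Pr[m(\bar g_j-P^ng_j)^2>y]\le2e^{-2y}$. By convexity,

$$E_P\,e^{mZ(P)^2}\le\sum_j\alpha_jE_P\,e^{m(\bar g_j-P^ng_j)^2}\le3.$$

This bound does not involve the number of tests.

The set $\Delta$, which we may suppose nonempty, has a finite $1/10$-net for the pseudodistance $H$. Let $\hat P$ be the first point of that net which minimizes $Z$. For $P\in\Delta$ we have $H(\hat P,P)\le2Z(P)+1/10$. Hence $Z(P)\le1/20$ implies $(\hat P,P)\notin\Gamma_\epsilon$. The estimate $T=\varphi(\hat P)$ is measurable, takes finitely many values, and satisfies

$$P^{mn}[\rho(T,\varphi(P))\ge\epsilon]\le3e^{-m/400}\qquad(P\in\Delta).\tag{5}$$

For $m=2000$ the right side is less than $1/48$. Together with Step 1 this proves (a).

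*Step 3: consistency.* If $\{T_n\}$ is $\mathfrak F$-consistent, the sets

$$\Delta_k=\{P\in\mathfrak D:\ P^n[\rho(T_n,\varphi(P))>\epsilon/41]\le\tfrac1{10}\text{ for all }n\ge k\}$$

form an exhaustion, and (a) gives the condition in (b).

For the converse we use a selection rule. Given points $S_0,\dots,S_J$ and numbers $a_0\ge\dots\ge a_J>0$, let $\hat\jmath$ be the largest index such that $\rho(S_{\hat\jmath},S_i)\le2a_i$ for all $i<\hat\jmath$. For any $\theta$ and $j\le J$,

$$\rho(S_i,\theta)\le a_i\text{ for all }i\le j\quad\text{implies}\quad\rho(S_{\hat\jmath},\theta)\le3a_j.\tag{6}$$

Indeed $j$ then meets the requirement, so that $\hat\jmath\ge j$ and $\rho(S_{\hat\jmath},S_j)\le2a_j$.

Fix $i\ge0$ and an exhaustion on whose members the limit of the modulus is less than $2^{-i}$. By (5), for each $k$ some estimate has error at most $2^{-i}$ with probability at least $1-1/k$ throughout $\Delta_k$. Letting $k$ increase slowly enough with $n$, we obtain estimates $S_{n,i}$ on $n$ observations such that

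$$\sup_{P\in F}P^n[\rho(S_{n,i},\varphi(P))>2^{-i}]\to0\qquad(F\in\mathfrak F).$$

Apply the selection rule to $S_{n,0},\dots,S_{n,n}$ with $a_i=2^{-i}$. By (6) the resulting sequence is $\mathfrak F$-consistent.

*Step 4: rates.* Necessity in (c) follows from (a) on taking

$$\Delta_k=\{P\in\mathfrak D:\ P^n[\rho(T_n,\varphi(P))>kr_n]\le\tfrac1{10}\text{ for all }n\}.$$

For sufficiency, first consider a single set $\Delta$ with $\omega_n(\varphi,\Delta)<Ar_n$ for all $n$. Let $2^J\le n<2^{J+1}$. For $0\le j\le J$, let $S_j$ be the estimate of Step 2 based on $2^{J-j}$ blocks of length $2^j$, with accuracy $a_j=Ar_{2^j}$. By (5) and (6), the selected estimate $S$ satisfies

$$P^n[\rho(S,\varphi(P))>3a_{J-l}]\le\sum_{i\ge l}3e^{-2^i/400}\le Ce^{-2^l/400}\qquad(0\le l\le J).$$

Put $\kappa=\sup r_n/r_{2n}$. Then $a_{J-l}\le A\kappa^{l+1}r_n$ and $r_n\ge\kappa^{-J-1}r_1$. In particular $e^{-2^J/400}=O(r_n^2)$. Since $\Theta$ is bounded, summation over $l$ gives

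$$\sup_{P\in\Delta}E_P\,\rho(S,\varphi(P))^2=O(r_n^2).\tag{7}$$

Apply this to each member of the exhaustion. Suppressing $n$ from the notation, we obtain estimates $T^k$ with root mean square error at most $C_kr_n$ on $\Delta_k$, where $1\le C_1\le C_2\le\cdots$. Put $b_k=4^kC_{k+1}^2$, and let $\hat k$ be the least $k$ such that

$$\rho(T^k,T^l)\le2b_lr_n\quad\text{for all }l>k.$$

Such an index exists because $\Theta$ is bounded.

Suppose that $P\in\Delta_{k_0}$. For $l\ge k_0$ the event $\rho(T^l,\varphi(P))>b_lr_n$ has probability at most $16^{-l}C_{l+1}^{-2}$. If $\hat k=k>k_0$, one of these events occurs with $l\ge k-1$. Therefore $P^n[\hat k=k]\le2\cdot16^{1-k}C_k^{-2}$, and the Cauchy–Schwarz inequality gives

$$E_P[\rho(T^k,\varphi(P));\ \hat k=k]\le\sqrt2\;4^{1-k}r_n.$$

If $\hat k\le k_0$, then $\rho(T^{\hat k},T^{k_0})\le2b_{k_0}r_n$. Altogether,

$$E_P\,\rho(T^{\hat k},\varphi(P))\le(2b_{k_0}+C_{k_0}+1)\,r_n,$$

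which proves (c).

*Step 5: dominated sets.* Let $\nu$ dominate $\Delta$, let $\epsilon>\omega_n^0(\varphi,\Delta)$, and fix a finite $\epsilon$-net of $\Theta$. On a finite subset of $\Delta$ the two moduli coincide. By (5) and rounding, some estimate on $2000n$ observations, with values in the net, has error at most $2\epsilon$ with probability at least $9/10$ throughout that subset.

The randomized estimates with values in the net form a weak\* compact subset of a finite power of $L_\infty(\nu^{2000n})$. The requirement imposed by each $P$ is weak\* closed. One randomized estimate therefore meets all the requirements, and Step 1 gives $\omega_{2000n}(\varphi,\Delta)\le82\epsilon$. Since $\omega_n^0\le\omega_n$ and $r_n/r_{2n}$ is bounded, the last assertion of (d) follows. ∎

REMARK 1. A function $\psi$ with totally bounded range in $L$ is $\mathfrak U$-uniformly continuous on $\Delta$ if and only if $\omega_n(\psi,\Delta)\to0$. Sufficiency follows from (4). Conversely, given $\epsilon$, uniform continuity provides a finite vector $z(P)$ of integrals such that $\rho(\psi(P),\psi(Q))\ge\epsilon$ implies $\|z(P)-z(Q)\|_1\ge1$. Block averages estimate $z$ uniformly. By (a), $\omega_n(z,\Delta)<1$ for large $n$, and then $\omega_n(\psi,\Delta)\le\epsilon$.

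The theorem of [1] is now a consequence of (b). Suppose that uniformly continuous functions $\varphi_k:\mathfrak D\to K$ converge to $\varphi$ uniformly on each $F$. The sets

$$\Delta_k=\{P\in\mathfrak D:\rho(\varphi_l(P),\varphi(P))\le\epsilon\text{ for all }l\ge k\}$$

form an exhaustion, and $\omega_n(\varphi,\Delta_k)\le2\epsilon+\omega_n(\varphi_k,\mathfrak D)$. For the other implication one takes $\varphi_n(P)=E_PT_n$, as in [1].

REMARK 2. Statement (d) fails without domination. Let $\mathfrak D$ consist of the point masses on $[0,1]$, and let $\varphi$ be the indicator of a non-Borel set. Then $\omega_n^0=0$, but $\varphi$ has no pointwise consistent estimate.

REMARK 3. One example shows why the pair must be random and why the distance must be restricted. Take $P_\theta=N(\theta,I)$ with $\theta\in[0,1]^d$, let $\varphi(P_\theta)=\theta$, and suppose $n\ge d$. Put $h=\frac15\sqrt{d/n}$. Choose a coordinate at random, set it equal to $0$ in one member of the pair and to $h$ in the other, and give the remaining coordinates common independent values uniform on $[0,h]$. Extend this law in any finitely additive way to all sets of pairs.

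For any test, $G(\theta)=P_\theta^ng$ has gradient of Euclidean length at most $\sqrt n$. The left side of (1) is thus at most

$$h\sup_\theta\frac1d\sum_i|\partial_iG(\theta)|\le h\sqrt{n/d}=\tfrac15.$$

Hence $\omega_n\ge h$ for every $\ell_q$ distance. For $q=2$ this is the correct order, whereas a fixed pair gives only $n^{-1/2}$. For $2<q<\infty$ the sample mean has error of order $d^{1/q}n^{-1/2}$. The second inequality of (a) therefore has no analogue in $L_q$ for these $q$.

**3. Relation between estimation on a model and on the whole space.** A uniformly continuous map from a subset of $\mathcal P$ to $K$ extends to $\mathcal P$, by the argument of Remark 1 in [1]. We show that the extension can preserve the rate.

We need a center for a finitely supported probability $\mu$ on $L$. Let $M(\mu)(s)$ be the mean of the middle third of the law of $\theta(s)$ under $\mu$. With $\sigma(x)=\min\{1,\max\{0,3x-1\}\}$, this means that for any $c\in L$

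$$M(\mu)(s)-c(s)=\int\big[\sigma(\mu\{\theta:\theta(s)>z\})-1_{\{c(s)>z\}}\big]\,dz.\tag{8}$$

In particular, $M$ is continuous on the probabilities carried by a fixed finite set.

LEMMA 1. *Suppose that $\mu$ gives mass at least $11/12$ to the closed ball $B$ of center $c$ and radius $R$. Then $\rho(M(\mu),c)\le3R$. If $\hat\mu$ is the empirical law of $m$ independent draws from $\mu$, then for $x>0$*

$$\Pr[\rho(M(\hat\mu),M(\mu))>x]\le\frac{12}m+\frac{144R}{x\sqrt m}.$$

PROOF. For $w=(s,z)$, let $D_w$ be the set of $\theta$ such that exactly one of $\theta(s)$ and $c(s)$ exceeds $z$. Since $\sigma(1-x)=1-\sigma(x)$, the integrand in (8) is $\pm\sigma(\mu(D_w))$, with a sign that does not depend on $\mu$. Put $a_w=\mu(D_w\cap B)$. Then

$$\iint a_w\,d\lambda(s)\,dz=\int_B\rho(\theta,c)\,d\mu\le R.$$

The first assertion follows from $\sigma(\mu(D_w))\le3a_w$.

By Chebyshev's inequality, the event $A=\{\hat\mu(B)\ge5/6\}$ fails with probability at most $12/m$. We claim that

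$$E\big[\,|\sigma(\hat\mu(D_w))-\sigma(\mu(D_w))|;\ A\,\big]\le144\,a_w/\sqrt m.$$

If $a_w\ge1/12$, the left side is at most $3/(2\sqrt m)$, which suffices. Otherwise $\sigma(\mu(D_w))=0$. On $A$, the inequality $\sigma(\hat\mu(D_w))>0$ then requires $\hat\mu(D_w\cap B)>1/6$, an event of probability at most $144a_w/m$. Integrating the claim over $w$ and applying Markov's inequality finishes the proof. ∎

THEOREM 2. *Let $r_n$ be a rate such that $nr_n^2$ is nondecreasing, and suppose that $\omega_n(\varphi,\Delta)=O(r_n)$. There is a function $\psi:\mathcal P\to L$, with totally bounded range, which equals $\varphi$ on $\Delta$ and satisfies $\omega_n(\psi,\mathcal P)=O(r_n)$. It is therefore estimable at the rate $r_n$ uniformly on $\mathcal P$. If $\Theta\subset K$, then $\psi$ takes its values in $K$.*

PROOF. After multiplying $\lambda$ and $r_n$ by constants, we may assume that $\Theta$ has diameter at most one, that $r_1\ge1$, and that $\omega_n(\varphi,\Delta)<r_n$. For $j\ge1$ let $n_j$ be the least $n$ with $r_n\le2^{-j}$. Then $n_j\ge2$, and for $j\le J$

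$$\tfrac12n_j4^{-j}\le(n_j-1)r_{n_j-1}^2\le n_Jr_{n_J}^2\le n_J4^{-J}.$$

With $N_j=2000n_j$ this reads

$$4^{J-j}N_j\le2N_J.\tag{9}$$

By (5) there is a finitely valued estimate $S_j$ on $N_j$ observations whose error exceeds $2^{-j}$ with probability at most $1/48$ on $\Delta$. Let $S_0$ be a constant in $\Theta$.

*Construction.* For an arbitrary $P\in\mathcal P$, let $\mu_j$ be the law of $S_j$. Define

$$p_j=(\mu_j\times\mu_{j+1})\{\rho>2^{1-j}\},\qquad y_j=\min\{1,\max\{0,24p_j-1\}\},\qquad t=\sup_{j\ge0}2^{-j}y_j^2.$$

The number $t$ measures the scale at which successive estimates cease to agree. Let $\gamma:(0,1]\to L$ take the value $M(\mu_j)$ at $2^{-j}$ and be affine between these points.

If $2^{-j}>t$, then $y_j<1$ and $p_j<1/12$. By Fubini's theorem, each of $\mu_j$ and $\mu_{j+1}$ then gives mass greater than $11/12$ to some ball of radius $2^{1-j}$. The product of the two balls has mass greater than $p_j$, so their centers are at most $3\cdot2^{1-j}$ apart. Lemma 1 gives

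$$\rho(M(\mu_j),M(\mu_{j+1}))\le18\cdot2^{-j}.$$

Thus $\gamma$ is Lipschitz with constant $36$ on $[t,1]$, where $\gamma(0)$ is defined by continuity if $t=0$. Put $\psi(P)=\gamma(t)$.

For $P\in\Delta$ every $p_j$ is at most $1/24$, so $t=0$. Also $\rho(M(\mu_j),\varphi(P))\le3\cdot2^{-j}$, and hence $\psi(P)=\varphi(P)$.

For fixed $J$, the values of all the paths $\gamma$ on $[2^{-J},1]$ lie in one compact set, because the $S_j$ are finitely valued. The range of $\psi$ lies within $36\cdot2^{-J}$ of that set, and so it is totally bounded. Trimmed means, convex combinations and limits all preserve $K$.

*Estimation.* Fix $J\ge1$ and a large integer $h$. Take two independent samples of size $2hN_J$, one for even $j$ and one for odd $j$. By (9), for $1\le j\le J$ we can form the empirical law $\hat\mu_j$ of $h4^{J-j}$ independent copies of $S_j$. Put $\hat\mu_0=\mu_0$. From these laws define $\hat p_j$ and $\hat y_j$ for $j<J$, and $\hat\gamma$ on $[2^{-J},1]$.

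The two-sample statistic $\hat p_j$ is an average of means of $h4^{J-j-1}$ independent indicators with expectation $p_j$. Its variance is at most $4^{j-J}/h$. Consequently $d_j=|\hat y_j-y_j|$ satisfies

$$Ed_j^2\le576\cdot4^{j-J}/h.\tag{10}$$

Set

$$u=\max\{2^{-J},t\}=\max\Big\{2^{-J},\max_{j<J}2^{-j}y_j^2\Big\},\qquad\hat u=\max\Big\{2^{-J},\max_{j<J}2^{-j}\hat y_j^2\Big\}.$$

Our estimate is $\hat\gamma(\hat u)$. The argument used for $\gamma$ shows that $\hat\gamma$ is Lipschitz with constant $36$ on $[\hat u,1]$.

An index with $2^{-j}<u$ contributes less than $u$ to both maxima. It follows that

$$|\hat u-u|\le\sum_{j<J,\ 2^{-j}\ge u}2^{-j}(2y_jd_j+d_j^2).$$

Since $y_j\le(2^ju)^{1/2}$, the sum of the $y_j$ over these indices is less than $4$. By (10), $E|\hat u-u|\le768\cdot2^{-J}/\sqrt h$. Hence $|\hat u-u|\le2^{-J}$ except with probability $O(h^{-1/2})$. In that case $v=\max\{u,\hat u\}$ belongs to $[u,2u]$.

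On $[u,2u]\cap(0,1]$ the two paths are convex combinations, with the same coefficients, of their values at the points $2^{-j}\in(u/2,4u)$. There are at most three such $j$. They are not random, and none exceeds $J$. For $j=0$ the two values agree. For $j\ge1$ we have $2^{-(j-1)}>t$, so $\mu_j$ gives mass at least $11/12$ to a ball of radius $2^{2-j}$. By Lemma 1, $\rho(M(\hat\mu_j),M(\mu_j))\le2^{-J}$ except with probability $O(h^{-1/2})$.

The implied constants are absolute. We can therefore fix $h$, independently of $P$ and $J$, so that with probability at least $9/10$

$$\rho(\hat\gamma(\hat u),\psi(P))\le36|\hat u-u|+\rho(\hat\gamma(v),\gamma(v))+36(u-t)\le73\cdot2^{-J}.$$

Adjoin the finitely many values of this estimate to the range of $\psi$. Theorem 1(a) then gives $\omega_{4hN_J}(\psi,\mathcal P)\le41\cdot73\cdot2^{-J}$.

For large $n$ take the largest $J$ with $4hN_J\le n$. Then $n'=\lfloor n/(8000h)\rfloor$ is less than $n_{J+1}$, so that $2^{-J-1}<r_{n'}=O(r_n)$. ∎

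The criterion for rates can now be put in a form parallel to that of [1].

COROLLARY 1. *Let $r_n$ be a rate with $nr_n^2$ nondecreasing. Then $\varphi$ is $\mathfrak F$-estimable at this rate if and only if there are functions $\varphi_k:\mathcal P\to L$, with totally bounded ranges, such that*

(1) *$\omega_n(\varphi_k,\mathcal P)=O(r_n)$ for each $k$;*

(2) *on each $F\in\mathfrak F$, one has $\varphi_k=\varphi$ for all large $k$.*

PROOF. For necessity, extend $\varphi$ from each member of the exhaustion in Theorem 1(c). For sufficiency, use the exhaustion $\Delta_k=\{P\in\mathfrak D:\varphi_l(P)=\varphi(P)\text{ for all }l\ge k\}$. ∎

Theorem 2 includes the rate $n^{-1/2}$, and no faster rate is possible for a nonconstant $\psi$. Indeed, suppose $\psi(P)\ne\psi(Q)$ and put $P_u=P\cos^2u+Q\sin^2u$. The Hellinger affinity of $P_u$ and $P_v$ is at least $\cos(u-v)$ for $u,v\in[0,\pi/2]$, so $|P_u^ng-P_v^ng|\le\sqrt n\,|u-v|$ for every test. Dividing $[0,\pi/2]$ into $\lceil8\sqrt n\rceil$ equal parts gives

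$$\omega_n(\psi,\mathcal P)\ge\rho(\psi(P),\psi(Q))/\lceil8\sqrt n\rceil.$$

For numerical functions and slower powers of $n$, the condition on the modulus can be expressed directly through the integrals which define $\mathfrak U$.

PROPOSITION 1. *Let $\varphi$ be real valued and bounded, and let $0<\beta<1/2$. Then $\omega_n(\varphi,\Delta)=O(n^{-\beta})$ if and only if*

$$\varphi(P)=\sum_{j\ge0}P^{2^j}f_j\qquad(P\in\Delta)$$

*for bounded measurable functions $f_j$ with $\sup|f_j|=O(2^{-j\beta})$.*

PROOF. Given the series, estimate the terms with $2^j\le n$ by block averages and omit the others. The mean error is at most a constant times

$$\sum_{2^j\le n}2^{-j\beta}(2^j/n)^{1/2}+n^{-\beta}=O(n^{-\beta}),$$

and Theorem 1(a) applies.

Conversely, by (7) there are estimates $T_n$ with root mean square error at most $An^{-\beta}$ on $\Delta$, where we take $A\ge\sup|\varphi|$. Choose a power $B$ of two such that $\sum_{l\ge1}B^{l(\beta-1/2)}\le1/2$. We construct statistics $g_j$ on $B^j$ observations which estimate the remainders

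$$R_j(P)=\varphi(P)-\sum_{i<j}P^{B^i}g_i$$

with root mean square error at most $2AB^{-j\beta}$.

Suppose this has been done for all $i<j$. Then $|R_j|\le2AB^{-(j-1)\beta}$ on $\Delta$, a bound which also holds for $j=0$. Subtract from $T_{B^j}$ the block averages of the $g_i$, $i<j$. The result estimates $R_j$ with root mean square error at most

$$AB^{-j\beta}+\sum_{i<j}2AB^{-i\beta}B^{(i-j)/2}\le2AB^{-j\beta}.$$

Let $g_j$ be its truncation at $\pm2AB^{-(j-1)\beta}$, which does not increase the error. Since $R_j\to0$, the $g_j$ give the required series after zero terms are inserted. ∎

Le Cam and Schwartz conjectured that limits of $\mathfrak U_1$-uniformly continuous functions do not in general include all $\mathfrak U$-uniformly continuous functions. This is so, and no fixed order suffices, even for functions estimable at the rate $n^{-1/2}$.

PROPOSITION 2. *Let $\mathfrak X$ be the line with its Borel sets. For every $m\ge1$ there is a test $g$ such that $\varphi(P)=P^{m+1}g$ is not a pointwise limit on $\mathcal P$ of a sequence of $\mathfrak U_m$-uniformly continuous functions.*

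PROOF. Put $k=m+1$, and identify $\mathfrak X$ with $\{1,\dots,k\}\times\mathbb R$ by a Borel isomorphism. Let $g$ be the indicator of the samples $((1,x_1),\dots,(k,x_k))$ with $\sum x_i$ rational. For $x\in\mathbb R^k$ let $P_x$ be uniform on the points $(i,x_i)$. Then $\varphi(P_x)$ equals $k^{-k}$ when $\sum x_i$ is rational, and zero otherwise.

Suppose that $\mathfrak U_m$-uniformly continuous functions $\varphi_l$ converge pointwise to $\varphi$. They are all continuous for the topology generated by countably many integrals $P^mf$. Each $P_x^mf$ is a finite sum of Borel functions of $x$, every one of which omits a coordinate.

Countably many Borel functions on a Polish space have continuous restrictions to a common dense $G_\delta$ set [4, 8.38]. Hence there are dense $G_\delta$ sets $G_i\subset\mathbb R^{k-1}$ such that every $x\mapsto\varphi_l(P_x)$ has a continuous restriction to $G=\bigcap_i\tau_i^{-1}(G_i)$, where $\tau_i$ deletes the $i$th coordinate.

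Each $\tau_i$ maps each hyperplane $\sum x_j=c$ homeomorphically onto $\mathbb R^{k-1}$. Thus $G$ meets every such hyperplane in a dense subset. It follows that $\varphi(P_x)$ takes each of its two values on a dense subset of the Polish space $G$. This contradicts Baire's theorem that a pointwise limit of a sequence of continuous functions on such a space has a point of continuity [4, 24.14]. ∎

**4. Historical note.** Much of the work on existence has concerned tests. Kraft [5] treats dominated hypotheses through their convex hulls. Larsson, Ruf and Ramdas [6] remove domination by using finitely additive measures, which play a similar role in our definition of $\omega_n$. Topological criteria for consistent tests were given by Dembo and Peres [7], and for tests of finite precision by Boeken, Skapinakis, Genin and Mooij [8]. The reduction of pointwise to uniform consistency by increasing sequences of sets appears, for tests, in Ermakov [9]. These results do not determine rates of estimation.

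General bounds on rates through metric entropy go back to Le Cam [10] and Birgé [11]; see also Yang and Barron [12]. They are sharp under additional assumptions on the model and the loss.

The closest predecessor of Theorem 1 is the work of Donoho and Liu [13]. For linear real functionals on convex models they show, under regularity conditions, that a modulus defined by a fixed pair gives the minimax rate. They treat nonlinear real functionals by testing $\{\varphi\le t\}$ against $\{\varphi\ge t+\epsilon\}$, a method which uses the order of the line. Polyanskiy and Wu [14] explain the linear case by convex duality and obtain bounds sharp up to constants. Theorem 1 applies to nonlinear and infinite dimensional parameters, to arbitrary models, and to any family $\mathfrak F$, subject to the assumption on $\Theta$ made in Section 1. We have not found the criterion by random pairs, or Theorem 2, in earlier work.

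Several devices in the proofs are borrowed. The random parity in Step 1 is that of Kushilevitz, Ostrovsky and Rabani [15]. Duality for distributions of distant pairs is familiar in the theory of sketches and embeddings; see [16]. The minimum distance estimate on blocks follows [1], with an average of discrepancies in place of a maximum, as in kernel methods [17]. The selection rules are forms of Lepskii's method [18]. Theorem 2 follows Whitney's principle [19] of using an approximation whose scale is the distance to the given set. Proposition 1 is an analogue of the classical series descriptions of Hölder classes; for coin tossing compare Holtz, Nazarov and Peres [20]. Proposition 2 adapts the usual category argument for the Vitali equivalence relation.
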